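# Sharp normalization weights for the integral simplex using decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The integral simplex using decomposition (ISUD) improves a solution of a set partitioning problem by minimizing the cost over a section of the cone of feasible directions. A theorem of Rosat, Elhallaoui, Soumis and Chakour states that, from a given initial solution, some fixed normalization weights lead to an optimum through integer points only. Their weights are successive powers of a sufficiently large number. We prove that, when the normalization bears on the entering variables, one vector with two values, $1$ and $M$, works from all initial solutions and needs at most $\lfloor m/2\rfloor$ augmentations on a problem with $m$ rows. It suffices that

$$M>hq\,(1+\gamma/\delta)-h(h-1)/2 .$$

Here $q$ is the number of columns of an optimal solution, $h$ is the largest number of them that another column meets, $\gamma$ is the additive integrality gap, and $\delta$ is the difference between the two smallest values of integer solutions. For $2\le h\le q$, this threshold is the exact worst-case ratio of largest to smallest weight, even among arbitrary positive weights chosen for a single iteration. On every instance, it is within a factor $m^3$ of the best ratio for weights that work from all initial solutions. Like the earlier weights, ours are built from an optimal solution; computing suitable weights is NP-hard.

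**Key Words:** Set partitioning, integral simplex, primal algorithms, normalization, integrality gap.

## 1 Introduction

This paper concerns the set partitioning problem

$$z^\star=\min\{c^Tx \mid Ax=e,\ x\in\{0,1\}^n\}, \tag{SPP}$$

with $A\in\{0,1\}^{m\times n}$, nonnegative integer costs $c$, and $e$ the all-ones vector. No column of $A$ is zero or repeated. A *solution* always means an integer feasible point. The linear relaxation has domain $\mathcal F=\{y\ge0\mid Ay=e\}$ and optimal value $z_{LP}$.

We assume that a nonoptimal solution exists, since otherwise there is nothing to improve. We set

$$\gamma=z^\star-z_{LP}\ge0,\qquad \delta=\min\{c^Tx-z^\star\mid x\text{ is a nonoptimal solution}\}\ge1 .$$

An optimal solution $x^\star$ is fixed throughout. Its support is $\mathcal Q$, and $q=|\mathcal Q|\le m$. Column $j$ covers $n_j$ rows, and two columns *meet* if they cover a common row. For $j\notin\mathcal Q$, let $h_j$ be the number of columns of $\mathcal Q$ that $j$ meets, and let $h=\max_{j\notin\mathcal Q}h_j$. Note that $1\le h_j\le\min\{n_j,q\}$.

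### 1.1 Normalization in integral simplex methods

An integral simplex method looks for a sequence $x^0,\dots,x^N$ with four properties:

- **C1** every $x^t$ is a solution of SPP;
- **C2** $c^Tx^N=z^\star$;
- **C3** the cost strictly decreases at each step;
- **C4** consecutive points are joined by an edge of $\mathcal F$.

Such sequences exist by the work of Trubin [1] and of Balas and Padberg [2, 3]. The ISUD algorithm of Zaghrouti et al. [4] selects an edge by minimizing the cost over the feasible directions that satisfy one linear normalization constraint. The selected edge may end at a fractional vertex. One must then branch, add cuts [5], or change the normalization.

The closest earlier work is that of Rosat, Elhallaoui, Soumis and Chakour [6]. Their Lemma 9 makes one prescribed integral edge optimal by giving weight $1$ to its entering columns and a large weight $M$ to the others. Their main existence result, Theorem 10, states that a fixed weight vector can generate a whole sequence satisfying C1–C4. The construction starts from a path of length $N$ out of a given $x^0$ and uses the weights $1,M,\dots,M^N$. The number $M$ is defined by a maximum over all edge directions at the points of the path, and it is not estimated in terms of the data. Rosat et al. [7] later proposed to update the weights whenever a fractional direction appears. To our knowledge, neither the necessary size of the weights nor the existence of one vector for all initial solutions has been determined.

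Normalizations are also studied as pivot rules. Steepest-edge and shadow rules give short paths on 0/1 polytopes [8, 9], but these results do not apply to $\mathcal F$, which has fractional vertices in general. Black et al. [10, Proposition 2.1] realize any monotone arborescence of an edge-generic polytope by a suitable normalization. That normalization is an arbitrary function of the edge vector, so it does not provide the linear constraint that ISUD needs.

### 1.2 Contributions

In [6], the weights of the currently positive variables are taken to be zero, while Theorem 10 holds one vector constant. The theorem can therefore be read in two ways: a fixed vector is applied to the entering variables at each step, or one and the same equation is imposed at every step. We strengthen it in both forms.

Section 2 gives the upper bounds. For the first form, Theorem 4 provides explicit weights that work from every initial solution, however ties between extreme directions are broken, in at most $\lfloor m/2\rfloor$ augmentations. They can be chosen with two integer values, polynomially bounded in $m$ and $\|c\|_\infty$. For the second form, Theorem 6 gives the same bounds with a vector that depends on the initial solution. Example 1 shows that this dependence is unavoidable under arbitrary tie-breaking. Proposition 7 extends the guarantee to the full ISUD algorithm, whose compatible pivots may leave a prescribed path.

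Section 3 gives the lower bounds. Theorem 8 shows that our threshold is exact for all $2\le h\le q$ and all integers $\gamma\ge0$ and $\delta\ge1$. Theorem 9 shows that the factor $1+\gamma/\delta$ is needed on every instance, up to a factor $m$, if the weights must work from all initial solutions. Proposition 10 shows that suitable weights cannot be computed in polynomial time unless P = NP. Section 4 concludes. The paper is theoretical and reports no experiments.

## 2 Universal weights for ISUD

### 2.1 Valid and universal weights

Let $x$ be a solution, $\mathcal P$ its support, and $\mathcal Z$ the set of the other columns. The cone generated by $\mathcal F-x$ is

$$\Gamma(x)=\{d\mid Ad=0,\ d_{\mathcal P}\le0,\ d_{\mathcal Z}\ge0\}.$$

To *follow* a nonzero $d\in\Gamma(x)$ is to move from $x$ along $d$ as far as $\mathcal F$ allows. The direction is *integral* if the point reached is integer, and *fractional* otherwise.

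For $w\in\mathbb R^n$ with $w>0$, the maximum normalized augmentation problem of [6], normalized on the entering variables, is

$$\mathrm{MNA}^w(x):\qquad \min\{c^Td\mid d\in\Gamma(x),\ w_{\mathcal Z}^Td_{\mathcal Z}=1\}.$$

The columns of $\mathcal P$ are disjoint and nonzero, so $d_{\mathcal P}$ is a linear function of $d_{\mathcal Z}$ on $\Gamma(x)$. The domain of this program is thus a polytope, whose extreme points are the normalized directions of the edges of $\mathcal F$ at $x$. Its optimal value is

$$\min\left\{\frac{c^T(y-x)}{w_{\mathcal Z}^Ty_{\mathcal Z}}\ \middle|\ y\in\mathcal F,\ y\ne x\right\}. \tag{1}$$

An *iteration* follows an arbitrary optimal extreme point.

**Definition 1** A vector $w>0$ is *valid* at a nonoptimal solution $x$ if every optimal extreme point of $\mathrm{MNA}^w(x)$ is an integral direction. It is *universal* if it is valid at every nonoptimal solution. Its *spread* is $\rho(w)=\max_jw_j/\min_jw_j$. The infimum of the spreads of the universal vectors is denoted $\rho^\star$.

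### 2.2 The face spanned by two solutions

Let $\mathcal O$ be the set of columns outside $\mathcal P\cup\mathcal Q$. Each row is covered by exactly one column $a\in\mathcal P$ and exactly one column $b\in\mathcal Q$. Either $a=b$, or $a\notin\mathcal Q$ and $b\notin\mathcal P$.

**Definition 2** The *exchange graph* of $x$ is the bipartite multigraph with sides $\mathcal P\setminus\mathcal Q$ and $\mathcal Q\setminus\mathcal P$ that has one edge $ab$ for each row covered by both $a$ and $b$. It has no isolated node. Its components are numbered $1,\dots,K$, and component $k$ has sides $\mathcal R_k\subseteq\mathcal P$ and $\mathcal S_k\subseteq\mathcal Q$. The vector $u^k$ equals $1$ on $\mathcal S_k$, $-1$ on $\mathcal R_k$, and $0$ elsewhere. We put

$$s_k=|\mathcal S_k|,\qquad g_k=-c^Tu^k,\qquad \theta_k=g_k/s_k .$$

Since $x^\star=x+\sum_ku^k$, we have

$$\sum_kg_k=c^Tx-z^\star,\qquad \sum_ks_k\le q. \tag{2}$$

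The next lemma is the classical structure behind [1, 2, 3]. We include its short proof.

**Lemma 1** *The face $\{y\in\mathcal F\mid y_{\mathcal O}=0\}$ is the affine cube*

$$\Big\{x+\sum_k\lambda_ku^k\ \Big|\ \lambda\in[0,1]^K\Big\}.$$

*Moreover, $K\le\min\{|\mathcal P|,q,\lfloor m/2\rfloor\}$.*

**Proof.** When $y_{\mathcal O}=0$, the system $Ay=e$ says that $y_a=1$ for $a\in\mathcal P\cap\mathcal Q$ and that $1-y_a=y_b$ for each edge $ab$. The edge equations hold exactly when all the numbers $1-y_a$ $(a\in\mathcal R_k)$ and $y_b$ $(b\in\mathcal S_k)$ have a common value $\lambda_k$, for each $k$. Nonnegativity amounts to $0\le\lambda_k\le1$. The $u^k$ have disjoint supports, so the face is an affine cube.

Every component contains a column of $\mathcal P$ and a column of $\mathcal Q$. It also has at least two edges, because a component with one edge would consist of two identical columns. □

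### 2.3 Rounding a fractional point

We now round an arbitrary point of $\mathcal F$ onto this cube and bound the resulting increase in cost and in entering mass. The estimate is an error bound in the spirit of Hoffman [11]. Its constants come from spanning trees and involve no subdeterminant of $A$.

**Lemma 2** *For $y\in\mathcal F$, let $\lambda_k=\max_{a\in\mathcal R_k}(1-y_a)$ and $\hat y=x+\sum_k\lambda_ku^k$. Then $\hat y\in\mathcal F$, and*

$$\sum_{b\in\mathcal Q\setminus\mathcal P}(\hat y_b-y_b)\le\sum_{j\in\mathcal O}\left(h_jq-\binom{h_j}{2}\right)y_j, \tag{3}$$

$$c^T(\hat y-y)\le\gamma\sum_{j\in\mathcal O}h_jy_j. \tag{4}$$

**Proof.** Each $\lambda_k$ lies in $[0,1]$, so $\hat y\in\mathcal F$ by Lemma 1. For a row $i$, let $\sigma_i=\sum_{j\in\mathcal O}A_{ij}y_j\ge0$. If row $i$ is an edge $ab$, with $a\in\mathcal P$ and $b\in\mathcal Q$, then

$$1-y_a=y_b+\sigma_i. \tag{5}$$

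In component $k$, choose a spanning tree and root it at a node of $\mathcal R_k$ that attains $\lambda_k$. For $b\in\mathcal S_k$, let $i(b)$ be the row that joins $b$ to its parent. For $b\in\mathcal P\cap\mathcal Q$, let $i(b)$ be any row covered by $b$. In both cases $b$ covers $i(b)$. Hence

$$\big|\{b\in\mathcal Q\mid A_{i(b)j}=1\}\big|\le h_j\qquad(j\in\mathcal O). \tag{6}$$

Label each $a\in\mathcal R_k$ with $1-y_a$ and each $b\in\mathcal S_k$ with $y_b$. The root has label $\lambda_k$. By (5), when we move down the tree, the label drops by $\sigma_{i(b)}$ on entering a node $b\in\mathcal S_k$, and it does not drop on entering a node of $\mathcal R_k$. Therefore, for $b\in\mathcal S_k$,

$$\hat y_b-y_b=\lambda_k-y_b\le\sum_{b'\preceq b}\sigma_{i(b')}, \tag{7}$$

where $b'$ ranges over the nodes of $\mathcal S_k$ on the path from the root to $b$, including $b$.

*Proof of (3).* List $\mathcal Q$ as $b_1,\dots,b_q$ so that ancestors come before their descendants. The term $\sigma_{i(b_l)}$ then occurs in at most $q-l+1$ of the inequalities (7). Summing these inequalities gives

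$$\sum_{b\in\mathcal Q\setminus\mathcal P}(\hat y_b-y_b)\le\sum_{l=1}^q(q-l+1)\,\sigma_{i(b_l)}=\sum_{j\in\mathcal O}y_j\sum_{l=1}^q(q-l+1)A_{i(b_l)j}.$$

By (6), the inner sum is at most $q+(q-1)+\dots+(q-h_j+1)=h_jq-\binom{h_j}{2}$.

*Proof of (4).* Let $\eta=\sum_{b\in\mathcal Q}\sigma_{i(b)}$. By (6), $\eta\le\sum_{j\in\mathcal O}h_jy_j$. The vector

$$\xi=\eta x^\star+y-\hat y$$

satisfies $A\xi=\eta e$. It is also nonnegative:

- for $j\in\mathcal O$, we have $\xi_j=y_j\ge0$;
- for $a\in\mathcal R_k$, we have $\xi_a=y_a-(1-\lambda_k)\ge0$ by the choice of $\lambda_k$;
- for $b\in\mathcal S_k$, we have $\xi_b=\eta-(\lambda_k-y_b)\ge0$ by (7);
- for $b\in\mathcal P\cap\mathcal Q$, row $i(b)$ gives $1-y_b=\sigma_{i(b)}$, so $\xi_b=\eta-\sigma_{i(b)}\ge0$.

If $\eta>0$, then $\xi/\eta\in\mathcal F$. If $\eta=0$, then $\xi=0$, since $A$ has no zero column. In both cases $c^T\xi\ge\eta z_{LP}$, which rearranges to $c^T(\hat y-y)\le\eta\gamma$. □

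### 2.4 Integrality of the optimal directions

For $\varepsilon>0$ and $r\in\{1,\dots,q\}$, define

$$\Phi_\varepsilon(r)=rq\left(1+\frac{\gamma}{\varepsilon}\right)-\binom r2 .$$

This quantity is at least $1$. It increases with $r$, since its successive differences are $q(1+\gamma/\varepsilon)-r>0$ for $r<q$.

**Definition 3** A vector $w$ is *$\varepsilon$-adapted* if $w_j=1$ for $j\in\mathcal Q$ and $w_j>\Phi_\varepsilon(h_j)$ for $j\notin\mathcal Q$.

This definition does not involve the current solution. The next lemma shows that adapted weights act as an exact penalty on the columns of $\mathcal O$.

**Lemma 3** *Let $w$ be $\varepsilon$-adapted, let $x$ be a solution, and let $v$ be obtained from $w$ by setting the entries in $\mathcal P$ to zero. For $\theta\ge\varepsilon/q$, the minimizers of $(c+\theta v)^Ty$ over $\mathcal F$ are exactly the points $x+\sum_k\lambda_ku^k$, $\lambda\in[0,1]^K$, such that*

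$$\lambda_k=1\ \text{ if }\theta_k>\theta,\qquad \lambda_k=0\ \text{ if }\theta_k<\theta .$$

**Proof.** Let $y\in\mathcal F$ with $y_{\mathcal O}\ne0$, and take $\hat y$ from Lemma 2. We have

$$v^T(\hat y-y)=\sum_{b\in\mathcal Q\setminus\mathcal P}(\hat y_b-y_b)-\sum_{j\in\mathcal O}w_jy_j .$$

Using (3), (4) and $\gamma/\theta\le q\gamma/\varepsilon$, we obtain

$$\begin{aligned}(c+\theta v)^T(\hat y-y)&\le\theta\sum_{j\in\mathcal O}\left(\frac{h_j\gamma}{\theta}+h_jq-\binom{h_j}{2}-w_j\right)y_j\\ &\le\theta\sum_{j\in\mathcal O}\big(\Phi_\varepsilon(h_j)-w_j\big)y_j<0 .\end{aligned}$$

All minimizers therefore lie in the cube of Lemma 1. On that cube, the objective equals $c^Tx+\sum_k\lambda_ks_k(\theta-\theta_k)$, and the claim follows. □

We can now prove the main result.

**Theorem 4** *Let $\varepsilon>0$ and let $w$ be $\varepsilon$-adapted.*

*(i) At every solution $x$ with $c^Tx\ge z^\star+\varepsilon$, the optimal extreme points of $\mathrm{MNA}^w(x)$ are exactly the vectors $u^k/s_k$ for which $\theta_k$ is largest. All of them are integral directions.*

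*(ii) From any solution $x^0$, with support $\mathcal P^0$, the iterations reach a solution of cost less than $z^\star+\varepsilon$ in at most $\min\{|\mathcal P^0|,q,\lfloor m/2\rfloor\}$ steps. The sequence up to the first such solution satisfies C1, C3 and C4.*

*(iii) If $\varepsilon=\delta$, then $w$ is universal and this sequence satisfies C1–C4.*

**Proof.** (i) Let $\theta=\max_k\theta_k$. By (2),

$$\theta\ge\frac{\sum_kg_k}{\sum_ks_k}\ge\frac{\varepsilon}{q}.$$

By Lemma 3, $x$ minimizes $(c+\theta v)^Ty$ over $\mathcal F$. Thus $(c+\theta v)^Td\ge0$ on $\Gamma(x)$. By the description of the minimizers, equality holds exactly on the cone generated by the $u^k$ with $\theta_k=\theta$.

The normalization constraint at $x$ reads $v^Td=1$. Hence the optimal value is $-\theta$, and the optimal face is the convex hull of the linearly independent vectors $u^k/s_k$ with $\theta_k=\theta$. These vectors are its extreme points. Following $u^k/s_k$ leads to the solution $x+u^k$.

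(ii) By Lemma 1, $x+u^k$ is adjacent to $x$. Its cost is lower by $g_k=\theta s_k>0$, and its exchange graph is that of $x$ with component $k$ deleted. A solution whose exchange graph is empty equals $x^\star$. The number of steps is thus at most the number of components at $x^0$, which Lemma 1 bounds.

(iii) A solution is optimal exactly when its cost is less than $z^\star+\delta$. □

The bound $\lfloor m/2\rfloor$ is attained. Take disjoint blocks of two rows, each with two unit columns of cost $0$ and their sum at cost $1$. Then $\mathcal F$ is a cube of dimension $m/2$ whose worst and best vertices are opposite.

**Corollary 5** *Let $w$ equal $1$ on $\mathcal Q$ and $M$ elsewhere.*

*(i) If $M>\Phi_\delta(h)$, then $w$ is universal. The least such integer satisfies*

$$M\le hq(1+\gamma)+1\le m^2(1+m\|c\|_\infty)+1 .$$

*(ii) Let $\tau\ge1$ and $M=(\tau+1)hq+1$. From any solution, at most $\lfloor m/2\rfloor$ iterations, all integral, lead to a solution of cost at most $z^\star+\gamma/\tau\le(1+1/\tau)z^\star$.*

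**Proof.** Since $c\ge0$, we have $\gamma\le z^\star\le m\|c\|_\infty$. Part (i) follows from Theorem 4, the monotonicity of $\Phi_\delta$, and $\delta\ge1$. For (ii), apply Theorem 4 with $\varepsilon=\gamma/\tau$ if $\gamma>0$, and with $\varepsilon=\delta$ if $\gamma=0$. □

The theorem also relates to the column-norm weights proposed in [6]. Since $h_j\le n_j$, the vector equal to $1$ on $\mathcal Q$ and to $Cn_j$ elsewhere is universal for every $C>q(1+\gamma/\delta)$.

### 2.5 A constant normalization constraint

We turn to the second form of Theorem 10 of [6], in which the same equation is imposed at every step. The iterations then follow a parametric path in the sense of Gass and Saaty [12].

**Theorem 6** *Let $w$ be $\delta$-adapted and let $x^0$ be a solution with support $\mathcal P^0$. Let $v\in\mathbb R^n_+$ be obtained from $w$ by setting the entries in $\mathcal P^0$ to zero. Starting from $x^0$, and while the current point $x'$ is nonoptimal, follow any optimal extreme point of*

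$$\min\{c^Td\mid d\in\Gamma(x'),\ v^Td=1\}. \tag{8}$$

*Each of these programs has an optimal extreme point. The resulting sequence satisfies C1–C4 and has at most $\min\{|\mathcal P^0|,q,\lfloor m/2\rfloor\}$ steps.*

**Proof.** All notation refers to the exchange graph of $x^0$. We show by induction that $x'=x^0+\sum_{k\in I}u^k$ for a set $I$ such that $\theta_k\ge\theta_l$ whenever $k\in I$ and $l\notin I$. Initially $I=\emptyset$.

If $x'$ is nonoptimal, then $\sum_{k\notin I}g_k\ge\delta$, so $\theta=\max_{k\notin I}\theta_k\ge\delta/q$. Let $T=\{k\mid\theta_k=\theta\}$. Lemma 3, applied at $x^0$, shows that $x'$ minimizes $(c+\theta v)^Ty$ over $\mathcal F$. Hence $c^Td\ge-\theta$ on the domain of (8). By the same lemma, equality holds exactly for

$$d=\sum_{k\in T\setminus I}\alpha_ku^k-\sum_{k\in T\cap I}\alpha_ku^k,\qquad \alpha\ge0,\qquad \sum_{k\in T\setminus I}\alpha_ks_k-\sum_{k\in T\cap I}\alpha_ks_k=1 .$$

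This set is nonempty, because $T\setminus I\ne\emptyset$. In the variables $\alpha$, it is defined by nonnegativity and one equation, so each extreme point has a single nonzero $\alpha_k$. The sign of the right-hand side forces $k\in T\setminus I$.

The next point is therefore $x'+u^k$ for some $k\in T\setminus I$. It is a cheaper solution, it is adjacent to $x'$ by Lemma 1, and $I\cup\{k\}$ satisfies the induction hypothesis. There are at most $K$ steps. □

With the weights of Corollary 5(i), the entries of $v$ are $0$, $1$ and $M$. In this form, the vector has to depend on the initial solution.

**Example 1** Take three rows and the six columns $1,2,3,12,13,23$, named after the rows they cover. Let $c_{12}=1$ and $c_j=n_j$ otherwise. The coordinates $(y_{12},y_{13},y_{23})$ parametrize $\mathcal F$, and $c^Ty=3-y_{12}$. The nonoptimal solutions are $(0,0,0)$, $(0,1,0)$ and $(0,0,1)$, all of cost $3$.

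Suppose that, for one vector $v$, program (8) has a finite negative optimum at all three. By linear programming duality, each of them minimizes $(c+\theta v)^Ty$ over $\mathcal F$ for some $\theta>0$. Their costs are equal, so $v^Ty$ takes the same value at all three. It follows that $v^Td=\beta d_{12}$ whenever $Ad=0$, with $\beta>0$. Every feasible point of (8) is then optimal.

At $(0,1,0)$, the face $d_1=d_3=0$ of the cone is the ray generated by $d_{12}=d_{23}=1$, $d_{13}=-1$, $d_2=-2$. It gives an optimal extreme point of (8) that leads to $(\frac12,\frac12,\frac12)$. Thus no constant equation works from all initial solutions under arbitrary tie-breaking.

### 2.6 Compatible pivots

A column $j\in\mathcal Z$ is *compatible* if it is the sum of a set $\mathcal R\subseteq\mathcal P$ of columns. When $c_j<\sum_{a\in\mathcal R}c_a$, exchanging $\mathcal R$ for $j$ is an improving *compatible pivot*. The full ISUD algorithm [6, Algorithm 1] makes such a pivot whenever one exists. Otherwise it solves $\mathrm{MNA}^w(x)$, in an equivalent row-reduced form. Compatible pivots need not stay on any path chosen in advance, but universal weights remain valid wherever they lead.

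**Proposition 7** *Let $w$ be $\delta$-adapted. From any solution with $p$ columns, ISUD reaches an optimal solution without branching or cutting. Until then, it solves at most $p$ programs $\mathrm{MNA}^w$ and makes fewer than $pq$ compatible pivots.*

**Proof.** By Theorem 4, every direction returned at a nonoptimal solution is integral. Following it lowers $|\mathcal P\setminus\mathcal Q|$ by at least one and raises $|\mathcal P|$ by at most $q-1$.

In an improving compatible pivot, we have $\mathcal R\not\subseteq\mathcal Q$, since otherwise the same exchange would improve $x^\star$. The pivot therefore does not increase $|\mathcal P\setminus\mathcal Q|$. Hence at most $p$ programs are solved.

No column is repeated, so $|\mathcal R|\ge2$, and each compatible pivot lowers $|\mathcal P|$ by at least one. As $|\mathcal P|\ge1$ throughout, there are at most $p-1+p(q-1)<pq$ such pivots. □

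These results concern reaching an optimum, not certifying it. When $\gamma>0$, the program still returns a fractional improving direction at an optimal solution, whatever the weights.

## 3 Lower bounds on the weights

### 3.1 The exact worst case

Corollary 5 gives $\rho^\star\le\Phi_\delta(h)$. We show that equality can hold, including the term $\binom h2$.

**Theorem 8** *For all integers $2\le h\le q$, $\gamma\ge0$ and $\delta\ge1$, there is an instance with these parameters, $2q-1$ rows and $2q+1$ columns, that has a nonoptimal solution $x$ at which every valid vector satisfies*

$$\frac{\max_{j\in\mathcal Z}w_j}{\min_{j\in\mathcal Z}w_j}>\Phi_\delta(h).$$

*For this instance, $\rho^\star=\Phi_\delta(h)$.*

**Proof.** Let $m=2q-1$. For $l=1,\dots,q$, column $a_l$ covers rows $2l-2$ and $2l-1$, and column $b_l$ covers rows $2l-1$ and $2l$. The nonexistent rows $0$ and $2q$ are omitted. A last column $f$ covers rows $1,3,\dots,2h-1$. These columns are distinct because $q\ge h\ge2$. The costs are

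$$c_{a_1}=\gamma+1+\delta,\qquad c_f=h,\qquad c_j=(\gamma+1)n_j\ \text{ otherwise}.$$

Put $\lambda=1-y_{a_1}$ and $\mu=y_f$. Solving $Ay=e$ row by row gives

$$y_{b_l}=\lambda-\min\{l,h\}\,\mu,\qquad y_{a_l}=1-\lambda+\min\{l-1,h\}\,\mu .$$

Thus $\mathcal F$ is the triangle $0\le h\mu\le\lambda\le1$. Since $\sum_jn_jy_j=m$ on $\mathcal F$,

$$c^Ty=(\gamma+1)m+\delta(1-\lambda)-h\gamma\mu .$$

The three vertices are as follows.

| Vertex | $(\lambda,\mu)$ | Nature | Cost minus $(\gamma+1)m$ |
|---|---|---|---|
| $x$ | $(0,0)$ | solution $\{a_1,\dots,a_q\}$ | $\delta$ |
| $x^\star$ | $(1,0)$ | solution $\{b_1,\dots,b_q\}$ | $0$ |
| $\bar y$ | $(1,1/h)$ | fractional | $-\gamma$ |

We have $h_f=h$ and $h_{a_l}\le2$, so the instance has the announced parameters.

The two edges at $x$ lead to $x^\star$ and to $\bar y$. A vector $w>0$ is valid at $x$ exactly when the first has strictly lower normalized cost, that is, when

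$$\frac{\delta}{\sum_lw_{b_l}}>\frac{\delta+\gamma}{w_f/h+\sum_l\big(1-\min\{l,h\}/h\big)w_{b_l}} .$$

This is equivalent to

$$w_f>\sum_{l=1}^q\left(\frac{h\gamma}{\delta}+\min\{l,h\}\right)w_{b_l}.$$

The coefficients on the right are positive, and their sum is $hq\gamma/\delta+hq-\binom h2=\Phi_\delta(h)$. Hence $w_f>\Phi_\delta(h)\min_lw_{b_l}$. Corollary 5 gives the reverse bound on $\rho^\star$. □

If the ratio in the theorem is strictly below $\Phi_\delta(h)$, the same computation shows that the fractional direction is the unique optimum. Favourable tie-breaking therefore does not lower the threshold.

The proof involves a single iteration, so the bound also holds for dynamically updated weights, as in [7]. It covers weights on the leaving variables as well: on $\Gamma(x)$, any linear normalization can be rewritten as $\bar w^Td_{\mathcal Z}=1$, and the bound applies to the reduced weights $\bar w$ whenever they are positive.

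### 3.2 A bound for every instance

The dependence on $\gamma/\delta$ is not peculiar to this construction. The proof below compares the selected direction with the direction of an optimum of the relaxation, a standard device in the analysis of steepest descent (see, for example, [8]).

**Theorem 9** *Let $x$ be a nonoptimal solution, $G=c^Tx-z^\star$, and $w>0$. If some optimal solution of $\mathrm{MNA}^w(x)$ is an integral direction, then $\rho(w)\ge(1+\gamma/G)/m$. Consequently,*

$$\frac1m\left(1+\frac\gamma\delta\right)\le\rho^\star\le\Phi_\delta(h)\le m^2\left(1+\frac\gamma\delta\right). \tag{9}$$

**Proof.** Let the integral optimal direction lead to $x'$. Then $c^T(x'-x)\ge-G$ and $w_{\mathcal Z}^Tx'_{\mathcal Z}\ge\min_jw_j$. The value (1) is thus at least $-G/\min_jw_j$.

Let $y$ be optimal for the relaxation. Then $c^T(y-x)=-(G+\gamma)$ and $\sum_jy_j\le\sum_jn_jy_j=m$. The value (1) is thus at most $-(G+\gamma)/(m\max_jw_j)$.

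Comparing the two estimates proves the first claim. Applying it to a solution with $G=\delta$ gives the first inequality of (9). The others follow from Corollary 5 and $h\le q\le m$. □

For instance, the weights $w_j=1$ and $w_j=n_j$ tested in [6] have spread at most $m$. With either choice, $\mathrm{MNA}^w(x)$ returns a fractional direction at every solution with $0<c^Tx-z^\star<\gamma/m^2$.

### 3.3 Complexity of choosing the weights

Our weights, like those of [6], use an optimal solution. The first part of the next proposition is a direct consequence of the hardness of exact cover. The second part uses both sides of (9).

**Proposition 10** *Unless P = NP, neither of the following can be done in polynomial time:*

*(i) given an instance and a solution $x$, compute a rational vector that is valid at $x$ whenever $x$ is nonoptimal;*

*(ii) for a fixed integer $\kappa\ge1$, approximate $\rho^\star$ within a factor $2^{(m+n)^\kappa}$, the costs being encoded in binary.*

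**Proof.** It is NP-complete to decide whether $By=e$ has a binary solution, for a binary matrix $B$ [13]. We may delete zero and repeated columns. We may also assume that $B$ has no all-ones column and that $By=e$ has a nonnegative solution, since the answer is otherwise known. Give cost $0$ to the columns of $B$, and append an all-ones column of cost $L\ge1$.

(i) Take $L=1$, and let $x$ consist of the new column. It is nonoptimal exactly when $B$ has an exact cover, and every other solution is such a cover. Run the supposed algorithm. If it outputs positive weights $w$, compute an optimal extreme point of $\mathrm{MNA}^w(x)$ and follow it. This polynomial procedure produces an exact cover whenever one exists.

(ii) Add two rows and three columns supported on them: two unit columns of cost $0$, and their sum at cost $1$. Let $m$ and $n$ be the dimensions of the resulting instance. It has a nonoptimal solution, and $z_{LP}=0$.

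If $B$ has an exact cover, then $\gamma=0$, and $\rho^\star\le m^2$ by (9). Otherwise $\gamma=L$ and $\delta=1$, so $\rho^\star>L/m$. The number $L=m^3\,4^{(m+n)^\kappa}$ has polynomial encoding length, and with this choice the approximation would distinguish the two cases. □

## 4 Conclusions

When the normalization bears on the entering variables, two weight values are enough to lead ISUD from every solution to an optimum through integer vertices. For $2\le h\le q$, the worst-case threshold for their ratio is exactly $hq(1+\gamma/\delta)-\binom h2$, and neither additional values nor dynamic updates can lower it. On each instance, the least spread of a universal vector is $1+\gamma/\delta$ up to a factor polynomial in $m$. The same upper bounds hold for a constant normalization equation once the initial solution is fixed.

These are existence results, and Proposition 10 rules out an efficient general construction unless P = NP. They do fix the range of weights that an update strategy must be able to reach. It remains open which classes of scheduling instances allow valid weights to be computed from partial information about an optimal solution.

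## References

[1] V. Trubin, On a method of solution of integer linear programming problems of a special kind, Soviet Mathematics Doklady 10 (1969) 1544–1546.

[2] E. Balas, M.W. Padberg, On the set-covering problem, Operations Research 20(6) (1972) 1152–1161.

[3] E. Balas, M.W. Padberg, On the set-covering problem: II. An algorithm for set partitioning, Operations Research 23(1) (1975) 74–90.

[4] A. Zaghrouti, F. Soumis, I. El Hallaoui, Integral simplex using decomposition for the set partitioning problem, Operations Research 62(2) (2014) 435–449.

[5] S. Rosat, I. Elhallaoui, F. Soumis, A. Lodi, Integral simplex using decomposition with primal cuts, in: Experimental Algorithms, Lecture Notes in Computer Science 8504, Springer, 2014, 22–33.

[6] S. Rosat, I. Elhallaoui, F. Soumis, D. Chakour, Influence of the normalization constraint on the integral simplex using decomposition, Les Cahiers du GERAD G–2014–99 (2014); Discrete Applied Mathematics 217 (2017) 53–70. Statement numbers refer to the GERAD report.

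[7] S. Rosat, F. Quesnel, I. Elhallaoui, F. Soumis, Dynamic penalization of fractional directions in the integral simplex using decomposition: Application to aircrew scheduling, Les Cahiers du GERAD G–2016–01 (2016); European Journal of Operational Research 263 (2017).

[8] J.A. De Loera, S. Kafer, L. Sanità, Pivot rules for circuit-augmentation algorithms in linear optimization, SIAM Journal on Optimization 32 (2022). arXiv:1909.12863.

[9] A.E. Black, J.A. De Loera, S. Kafer, L. Sanità, On the simplex method for 0/1-polytopes, Mathematics of Operations Research 50 (2025). arXiv:2111.14050.

[10] A.E. Black, J.A. De Loera, N. Lütjeharms, R. Sanyal, The polyhedral geometry of pivot rules and monotone paths, arXiv:2201.05134 (2022).

[11] A.J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952) 263–265.

[12] S. Gass, T. Saaty, The computational algorithm for the parametric objective function, Naval Research Logistics Quarterly 2 (1955) 39–45.

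[13] R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum Press, 1972, 85–103.
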